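# The Capacity of Product Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wide sparse autoencoders are expensive, and one proposed remedy is to build many features as products of κ neurons from a small hidden layer. A layer of \(n\) neurons has about \(n^\kappa\) such products, but it has not been known which sparse autoencoders it can replace. We answer this for every distribution with independent features of finite variance. Consider the best autoencoder with \(n\) real-valued neurons, an arbitrary encoder and a decoder of degree κ. Up to logarithmic factors in \(n\) and a small slack in the error, it is equivalent to the best thresholding sparse autoencoder with at most \(n^\kappa\) neurons whose firing rates satisfy \(\sum_h\rho_h^{1-1/\kappa}\le n\). The main tool is a new Bessel inequality for polynomials of an arbitrary latent code. We deduce scaling exponents for power-law features and settle an open problem on superposition with power activations. A separate algebraic argument treats generic overcomplete dictionaries. For example, a quadratic decoder needs \(\Theta(\min\{d,\sqrt{kH}\})\) neurons to reproduce all \(k\)-sparse combinations of \(H\) generic atoms in \(\mathbb R^d\).

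## 1 Introduction

Sparse autoencoders (SAs) describe each input by a few features from a large dictionary. They were long used to pretrain deep networks and are now used to interpret them. In both roles their cost grows with the number \(H\) of features.

Narayan and Abbeel [1] proposed to obtain \(H=\binom n\kappa\) features from only \(n\) neurons by multiplying the neurons κ at a time. Their method rests on the heuristic that the resulting *product autoencoder* (PA) approximately solves the SA problem in a much smaller space, with about \(\sqrt H\) neurons when \(\kappa=2\). Related products appear in recent SA architectures [2, 3], and polynomial decoders are used in model reduction [4]. How much sparse coding can \(n\) neurons and their products actually do?

The standard lower bound observes that the output of a degree-κ decoder lies in a subspace of dimension \(\binom{n+\kappa}{\kappa}\) [5]. This bound does not see sparsity. Basu Roy Chowdhury and Weiner [6] study a special PA, the toy model of superposition [7] with activation \(t^\kappa\), on features of frequency \(p\). They place the order of its explained variance between \(\min\{pn^\kappa,np^{1/\kappa}\}\) and, under strong log-concavity, \(\min\{pn^\kappa,n\}\). The true order is their first open problem. Worst-case recovery with linear encoders and decoders is treated in [8].

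The closest earlier technique comes from data structures. Storing \(k\)-subsets of \(H\) items for exact κ-probe membership queries takes \(\Omega(k^{1-1/\kappa}H^{1/\kappa})\) bits [9]. Radhakrishnan, Sen and Venkatesh [10] prove such a bound by multiplying the query polynomials and counting dimensions, an idea also used for elusive functions [11]. That argument needs exact answers. We combine it with the bounding of a supremum by tensor powers, in the spirit of Barvinok [12].

**Contributions.** Our main result is an equivalence between product and sparse autoencoders that holds for each distribution separately. Let \(D_{PA}(n)\) be the least squared error attainable with \(n\) neurons, any encoder and a decoder of degree κ. Let \(D_{SA}(m)\) be the least error of a thresholding SA with budget \(m\), where a neuron that fires at rate ρ costs \(\rho^{1-1/\kappa}\). For arbitrary independent features of total variance \(\mathcal V<\infty\), Theorems 3 and 4 give

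\[
D_{PA}\big(Cm\log(2/\delta)\big)\le D_{SA}(m)+\delta\mathcal V,
\qquad
D_{SA}\big(Cn\log^2n/\varepsilon\big)\le(1+\varepsilon)D_{PA}(n),
\]

where \(C\) depends only on κ. The features may differ in frequency and scale, and may be skewed or heavy-tailed. We then (1) remove the logarithms for equally frequent features, which answers the question of [6] and shows that the network of [1] is optimal there up to a constant, (2) compute scaling exponents, and (3) prove capacity bounds for overcomplete dictionaries. We begin by defining the two models.

## 2 Sparse Autoencoders

Fix an integer \(\kappa\ge2\) and put \(\alpha=1-1/\kappa\). The positive constants \(c,C\) depend only on κ unless stated otherwise. We write \(\bar Z=Z-\mathbb EZ\) and \(\mathbb E[Z;F]=\mathbb E[Z\mathbf 1_F]\).

The features \(X=(X_1,\dots,X_H)\) are independent real random variables with \(\mathcal V=\sum_h\operatorname{Var}X_h<\infty\). The data are \(x=AX\) for a dictionary \(A\in\mathbb R^{d\times H}\). Until Section 6.3 the columns of \(A\) are orthonormal, so we may identify \(x\) with \(X\).

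Our SA has one neuron per feature. Neuron \(h\) fires on an event of probability ρ, determined by \(X_h\) and private randomness. The output is \(X_h\) when it fires and a bias \(b\) otherwise.

Let \(Q_b\) be the nonincreasing rearrangement of \((X_h-b)^2\) on \((0,1)\). Breaking ties at random, we can write \((X_h-b)^2=Q_b(U)\) with \(U\) uniform. The best firing event is \(\{U\le\rho\}\), so the best neuron is a two-sided hard threshold, similar to those of [13]. Its error is

\[
e_h(\rho)=\min_b\int_\rho^1Q_b(u)\,du .
\]

The integral is continuous in \((b,\rho)\), and it tends to infinity with \(|b|\) uniformly for ρ bounded away from 1. Hence the minimum is attained and \(e_h\) is lower semicontinuous. It is nonincreasing, with \(e_h(0)=\operatorname{Var}X_h\) and \(e_h(1)=0\). For \(\rho<1\) an optimal bias satisfies

\[
b=\mathbb E[X_h\mid U>\rho],\tag{1}
\]

since otherwise we could improve \(b\) while keeping the firing event. For \(m\ge1\) define

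\[
D_{SA}(m)=\min\Big\{\sum_he_h(\rho_h):\ \rho_h\in\{0\}\cup[m^{-\kappa},1],\ \ \sum_h\rho_h^{\alpha}\le m\Big\}.
\]

The constraints allow at most \(m^\kappa\) neurons to have a positive rate.

## 3 Product Autoencoders

The product autoencoder of [1] computes

\[
z=g(Vx+b)\in\mathbb R^n,\qquad \hat x=b'+\sum_{|S|=\kappa}w_S\prod_{j\in S}z_j ,\tag{2}
\]

where \(g\) is an activation function. We allow more. A *PA with \(n\) neurons* consists of any random vector \(z\in\mathbb R^n\), jointly distributed with \(X\), and any polynomial map \(P:\mathbb R^n\to\mathbb R^H\) of degree at most κ. We set

\[
D_{PA}(n)=\inf_{z,P}\ \mathbb E\|X-P(z)\|^2 ,
\]

rounding \(n\) down if it is not an integer. We call \(\mathcal V\) minus the error the *explained variance*.

Given \(z\), let Π be the orthogonal projection in \(L^2\) onto the square-integrable polynomials in \(z\) of degree at most κ. The best decoder outputs \(\Pi X_h\) and explains variance \(\sum_h\|\Pi\bar X_h\|_2^2\).

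**Motivation.** Group the features of frequency ρ into heads of size \(1/\rho\), so that about one feature per head is active. Arrange each head as a κ-dimensional grid. Then \(\kappa\rho^{-1/\kappa}\) neurons can name the coordinates of the active feature, and their products recover it. This relative of the Bloom filter [14] spends about \(\rho^\alpha\) neurons per feature. The difficulty is to show that nothing does much better. Entropy arguments do not apply, because one real neuron can hold arbitrarily many bits.

## 4 A Bessel Inequality for Polynomial Decoders

We first bound how well a polynomial map can align itself with independent variables, even when its argument is chosen after seeing them.

**Theorem 1.** *Let \(Y_1,\dots,Y_H\) be independent real variables with mean zero and variance at most 1. Let \(v_1,\dots,v_H\) be complex polynomials of degree at most κ in \(n\) variables. For every \(\lambda>1\),*

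\[
\mathbb E\ \sup_{z\in\mathbb R^n}\ \prod_{h=1}^H\frac{|1+v_h(z)Y_h|^2}{1+\lambda|v_h(z)|^2}\ \le\ \big(1-\lambda^{-1/\kappa}\big)^{-(n+1)} .
\]

**Proof.** For \(0\le t\le H\), define vectors indexed by the \(t\)-subsets \(T\) of the features:

\[
a_t(z)=\Big(\prod_{h\in T}v_h(z)\Big)_T,\qquad y_t=\Big(\prod_{h\in T}Y_h\Big)_T .
\]

The entries of \(a_t\) have degree at most \(\kappa t\). So for all \(z\) the vector \(a_t(z)\) lies in one fixed subspace, spanned by its at most \(\binom{n+\kappa t}{n}\) coefficient vectors. Let \(\pi_t\) be the orthogonal projection onto this subspace. By independence, \(\mathbb E\,y_ty_t^{\top}\) is diagonal with entries at most 1. Therefore \(\mathbb E\|\pi_ty_t\|^2\le\binom{n+\kappa t}{n}\).

Expanding the product and applying Cauchy–Schwarz,

\[
\Big|\prod_h(1+v_h(z)Y_h)\Big|^2=\Big|\sum_t\langle a_t(z),\pi_ty_t\rangle\Big|^2
\le\Big(\sum_t\lambda^t\|a_t(z)\|^2\Big)\Big(\sum_t\lambda^{-t}\|\pi_ty_t\|^2\Big).
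\]

The first factor equals \(\prod_h(1+\lambda|v_h(z)|^2)\). The second does not depend on \(z\), and its mean is at most

\[
\sum_{t\ge0}\binom{n+\kappa t}{n}\lambda^{-t}\le\sum_{j\ge0}\binom{n+j}{n}\lambda^{-j/\kappa}=(1-\lambda^{-1/\kappa})^{-(n+1)}.\qquad\blacksquare
\]

Part (ii) of the next theorem is the usual dimension count. Part (i) replaces its \(n^\kappa\) by a bound that is linear in \(n\).

**Theorem 2.** *Let \(Z_1,\dots,Z_H\) be independent, and let \(z\in\mathbb R^n\) be any random vector on the same probability space.*

*(i) If \(|Z_h|\le M\) and \(\Pr[Z_h\ne0]\le p\le1\) for all \(h\), then \(\sum_h\|\Pi\bar Z_h\|_2^2\le CnM^2p^{1/\kappa}\).*

*(ii) If \(\operatorname{Var}Z_h\le\sigma^2\) for all \(h\), then \(\sum_h\|\Pi\bar Z_h\|_2^2\le\binom{n+\kappa}{\kappa}\sigma^2\).*

*Equivalently, the same bounds hold for \(\sum_h\mathbb E[2v_h\bar Z_h-v_h^2]\) whenever the \(v_h\) are square-integrable real polynomials in \(z\) of degree at most κ.*

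**Proof.** The two forms are equivalent because \(\mathbb E[2v\bar Z-v^2]\) has maximum \(\|\Pi\bar Z\|_2^2\), attained at \(v=\Pi\bar Z\).

For (ii), the \(\bar Z_h\) are orthogonal, so \(\sum_h\langle f,\bar Z_h\rangle^2\le\sigma^2\) for every unit vector \(f\in L^2\). Sum this over an orthonormal basis of the range of Π.

For (i), put \(Y_h=\bar Z_h/(M\sqrt p)\) and \(\lambda=4/p\). Then \(\mathbb EY_h^2\le1\) and \(Y_h^2\le\lambda\). For real \(t\) let \(w=|1+(1+i)t|^2=1+2t+2t^2\). The second derivative of \(\log w\) in \(t\) is \((4-4w)/w^2\ge-1\), so \(\log w\ge2t-t^2/2\). With \(\gamma=2/(5\lambda)\) and \(t=\gamma v_hY_h\), this gives

\[
\log\frac{|1+(1+i)\gamma v_hY_h|^2}{1+2\lambda\gamma^2v_h^2}\ \ge\ 2\gamma v_hY_h-\tfrac52\lambda\gamma^2v_h^2=\gamma(2v_hY_h-v_h^2).
\]

Apply Theorem 1 to the polynomials \((1+i)\gamma v_h\) and use Jensen's inequality. Since \(\lambda\ge4\),

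\[
\sum_h\mathbb E[2v_hY_h-v_h^2]\le\frac{n+1}{\gamma}\log\frac1{1-\lambda^{-1/\kappa}}\le Cn\lambda^{\alpha}.
\]

Thus \(\sum_h\|\Pi Y_h\|_2^2\le Cnp^{-\alpha}\). Multiplying by \(M^2p\) proves (i). ∎

Since \(z\) is arbitrary, Theorem 2 remains available after any conditioning that keeps the \(Z_h\) independent. We use this twice below.

## 5 Transfer Between the Two Models

To turn an SA into a PA we need a short code for sparse vectors. Ours combines Prony's description of a sparse vector by its moments with the evaluation of linear recurrences by polynomial remainders [15].

**Lemma 1.** *For \(1\le k\le H\), there is a polynomial map of degree at most κ, in at most \(2\kappa k^\alpha H^{1/\kappa}\) variables, whose image contains every \(k\)-sparse vector in \(\mathbb R^H\).*

**Proof.** Let \(q=\lceil(H/k)^{1/\kappa}\rceil\). Given \(s\), choose a \(k\)-set \(S\subseteq\{1,\dots,H\}\) containing its support. Put \(f(t)=\prod_{h\in S}(t-h)\). For a polynomial \(u\) put \(\Lambda(u)=\sum_hs_hu(h)\), so that Λ vanishes on multiples of \(f\). The code of \(s\) consists of:

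- the \(k\) coefficients of \(r_{l,a}=t^{akq^l}\bmod f\), for \(1\le l<\kappa\) and \(1\le a<q\);
- the moments \(\Lambda(t^i)\), for \(0\le i<kq+(\kappa-1)k\).

These are \(\kappa kq\le2\kappa k^\alpha H^{1/\kappa}\) numbers in all. Set \(r_{l,0}=1\). Every integer \(0\le j<H\le kq^\kappa\) can be written as \(j_0+\sum_{l=1}^{\kappa-1}a_lkq^l\) with \(0\le j_0<kq\) and \(0\le a_l<q\). Then

\[
\Lambda(t^j)=\Lambda\big(t^{j_0}r_{1,a_1}\cdots r_{\kappa-1,a_{\kappa-1}}\big).
\]

Expanding the right side gives a polynomial of degree at most κ in the code, and this polynomial does not depend on \(s\). Finally, inverting a Vandermonde matrix expresses \(s\) as a fixed linear function of \(\Lambda(1),\dots,\Lambda(t^{H-1})\). ∎

**Theorem 3 (sparse to product).** *For all independent features, all \(m\ge1\) and all \(0<\delta\le1\),*

\[
D_{PA}\big(Cm\log(2/\delta)\big)\le D_{SA}(m)+\delta\mathcal V .
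\]

**Proof.** Take optimal rates \(\rho_h\) and biases \(b_h\). Features of rate zero are reconstructed by their biases. Let class \(j\ge0\) consist of the \(H_j\) features with \(2^{-j-1}<\rho_h\le2^{-j}\). Then \(\sum_jH_j2^{-j\alpha}\le2m\), and a nonempty class has \(2^j\le m^\kappa\). Put

\[
\ell=\log_2(3/\delta),\qquad k_j=\min\{H_j,\lceil6H_j2^{-j}+\ell\rceil\}.
\]

For each class, form the vector with entry \(X_h-b_h\) where neuron \(h\) fires and zero elsewhere. Encode it by Lemma 1 if at most \(k_j\) neurons fire, and encode zero otherwise. The decoder adds back the biases. The number of neurons is at most

\[
2\kappa\sum_jk_j^\alpha H_j^{1/\kappa}\le C\sum_jH_j2^{-j\alpha}+C\ell\sum_{j:\,2^j\le m^\kappa}(2m2^{j\alpha})^{1/\kappa}\le Cm\ell .
\]

A class can overflow only if \(k_j<H_j\), which forces \(\rho_h\le1/2\) for its members. In that case a firing feature \(h\) is dropped only if at least \(k_j\) others in its class fire. This event is independent of feature \(h\). Since \(k_j\) is at least six times the expected count, the Chernoff bound gives it probability at most \(2^{-k_j}\le\delta/3\).

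By (1) and \(\rho_h\le1/2\), we have \((b_h-\mathbb EX_h)^2\le2\operatorname{Var}X_h\). The additional error on feature \(h\) is therefore at most \((\delta/3)\mathbb E(X_h-b_h)^2\le\delta\operatorname{Var}X_h\). ∎

The converse is our main theorem. It shows that no encoder can put a polynomial decoder to much better use than thresholding each feature separately.

**Theorem 4 (product to sparse).** *For all independent features, all \(n\ge2\) and all \(0<\varepsilon\le1\),*

\[
D_{SA}\big(Cn\log^2n/\varepsilon\big)\le(1+\varepsilon)D_{PA}(n).
\]

**Proof.** Let \(L=\lceil\kappa\log_2n\rceil\), \(\rho_0=2^{-L}\) and \(m=C_0nL^2/\varepsilon\), where \(C_0\ge2\) is chosen below. Then \(m^{-\kappa}\le\rho_0\le n^{-\kappa}\), and

\[
\binom{n+\kappa}{\kappa}\rho_0^\alpha\le Cn.\tag{3}
\]

Fix a PA with finite error \(R=\sum_hR_h\), where \(R_h=\mathbb E(X_h-P_h(z))^2\). It suffices to show that \(D_{SA}(m)\le(1+\varepsilon)R\).

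*Step 1: choosing the rates.* For a price \(\theta>0\), call the rates \((\rho_h)\) *θ-optimal* if each \(\rho_h\) minimizes \(e_h(\rho)+\theta\rho^\alpha\) over \(\{0\}\cup[\rho_0,1]\). Their *cost* is \(\sum_h\rho_h^\alpha\). By lower semicontinuity, such rates exist, and a limit of \(\theta_i\)-optimal rates with \(\theta_i\to\theta\) is θ-optimal.

At large prices the zero rates are optimal. Let θ be the infimum of the prices that admit optimal rates of cost at most \(m\). Comparison with \(\rho=1\) shows that \(\theta'\)-optimal rates have error at most \(\theta'H\). So if \(\theta=0\), then \(D_{SA}(m)=0\) and we are done.

If \(\theta>0\), limits from the two sides give θ-optimal rates of cost at most \(m\) and θ-optimal rates of cost at least \(m\). Pass from the first to the second one feature at a time. Each step changes the cost by at most 1, so we meet θ-optimal rates with cost in \([m-1,m]\). Fix these rates, and put \(D=\sum_he_h(\rho_h)\ge D_{SA}(m)\). We will prove

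\[
R\ge D-C\theta nL^2,\tag{4}
\]
\[
R\ge c\theta(m-1)-C\theta nL,\tag{5}
\]

with constants that do not depend on \(C_0\). For large \(C_0\), inequality (5) gives \(R\ge c\theta m/2\). The loss in (4) is then \(C\theta nL^2=C\varepsilon\theta m/C_0\le\varepsilon R\), which proves the theorem.

For each feature, fix an optimal bias \(b_h\) at rate \(\rho_h\). Write \(Z_h=X_h-b_h\) and \(Z_h^2=Q_h(U_h)\) as in Section 2. Let \(K_h=\{U_h>\rho_h\}\) be the event that neuron \(h\) is silent.

*Step 2: the PA explains little of what the SA discards.* Let \(u>\rho_h\) with \(\rho_0\le u<1\). By optimality,

\[
\int_{\rho_h}^uQ_h\le e_h(\rho_h)-e_h(u)\le\theta(u^\alpha-\rho_h^\alpha)\le\theta u^{\alpha-1}(u-\rho_h).
\]

Since \(Q_h\) is nonincreasing, \(Q_h(u)\le\theta u^{-1/\kappa}\). If \(\rho_h=0\), the same display also gives \(\int_0^{\rho_0}Q_h\le\theta\rho_0^\alpha\).

Split \(Z_h=\sum_{j=0}^LZ_{h,j}\), where

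\[
Z_{h,j}=Z_h\mathbf 1\{2^{-j-1}<U_h\le2^{-j}\}\quad(j<L),\qquad Z_{h,L}=Z_h\mathbf 1\{U_h\le\rho_0\}.
\]

Condition on the set \(I\) of silent neurons. The pairs \((X_h,U_h)\) with \(h\in I\) remain independent, and each has its law given \(K_h\). Under this conditioning, the following hold for \(h\in I\).

- For \(j<L\), we have \(Z_{h,j}^2\le\theta2^{(j+1)/\kappa}\), and \(Z_{h,j}\) is nonzero with probability at most \(2^{-j}\). Indeed, for \(j\ge1\) it can be nonzero only if \(\rho_h<1/2\), and then \(\Pr[K_h]>1/2\).
- The variable \(Z_{h,L}\) vanishes unless \(\rho_h=0\). In that case its variance is at most \(\theta\rho_0^\alpha\).

Put \(v_h=P_h(z)-b_h\) and \(w_h=v_h/(L+1)\). Theorem 2(i) for \(j<L\), and Theorem 2(ii) with (3) for \(j=L\), give

\[
\sum_{h\in I}\mathbb E\big[2w_h\bar Z_{h,j}-w_h^2\mid I\big]\le C\theta n ,
\]

where the bar now denotes conditional centering. By (1), \(\sum_j\bar Z_{h,j}=Z_h\). Hence

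\[
2v_hZ_h-v_h^2=(L+1)\sum_{j=0}^L\big(2w_h\bar Z_{h,j}-w_h^2\big).
\]

Summing over \(j\) and averaging over \(I\), we obtain (4):

\[
R\ge\sum_h\mathbb E[(Z_h-v_h)^2;K_h]=D-\sum_h\mathbb E[2v_hZ_h-v_h^2;K_h]\ge D-C\theta nL^2 .
\]

*Step 3: a feature with a positive rate is spread out.* Consider a feature with \(\rho=\rho_h\ge2\rho_0\), and drop the index \(h\). Let μ be a median of \(X\), and put \(\tau^2=\theta\rho^{-1/\kappa}/64\). Optimality and \(\alpha\ge1/2\) give

\[
e(\rho/2)-e(\rho)\ge\theta\rho^\alpha(1-2^{-\alpha})\ge\theta\rho^\alpha/4=16\rho\tau^2.\tag{6}
\]

We claim that

\[
\Pr[|X-\mu|\ge\tau]\ge\rho/2.\tag{7}
\]

Suppose not. Using the bias μ, we get \(e(\rho)\le e(\rho/2)\le\tau^2\). This contradicts (6) if \(\rho\ge1/2\).

If \(\rho<1/2\), the event \(K\cap\{|X-\mu|<\tau\}\) has probability at least \(1/4\). Thus \(\tau^2\ge e(\rho)\ge(|b-\mu|-\tau)_+^2/4\), so \(|b-\mu|\le3\tau\). It follows that \(Q(u)\le16\tau^2\) for \(u\ge\rho/2\). Then \(e(\rho/2)-e(\rho)\le\int_{\rho/2}^\rho Q\le8\rho\tau^2\), which again contradicts (6). This proves (7).

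*Step 4: the PA cannot follow all of these features.* Let \(\rho_h\ge2\rho_0\). By (7), after possibly changing the signs of \(X_h\) and \(P_h\), there is an event \(T_h\) of probability \(q_h=\rho_h/4\) on which \(X_h\ge\mu_h+\tau_h\). We choose it using only \(X_h\) and private randomness.

On \(T_h\), set \(X_h'=X_h\) and draw \(X_h''\) afresh from the law of \(X_h\) given \(T_h^c\). On \(T_h^c\), set \(X_h''=X_h\) and draw \(X_h'\) afresh from the law given \(T_h\). Then all the variables \(\mathbf 1_{T_h},X_h',X_h''\) are independent, and

\[
X_h=X_h''+(X_h'-X_h'')\mathbf 1_{T_h}.
\]

Call \(h\) *good* if \(X_h''\le\mu_h\). This has probability at least \(1/2\), and it implies \(X_h'-X_h''\ge\tau_h\).

Condition on all the pairs \((X_h',X_h'')\). This does not change the joint law of the indicators. For good \(h\),

\[
u_h=\frac{P_h(z)-X_h''}{X_h'-X_h''}-q_h
\]

is a polynomial in \(z\) of degree at most κ, and

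\[
(X_h-P_h(z))^2\ge\tau_h^2(\mathbf 1_{T_h}-q_h-u_h)^2 .
\]

For \(0\le j<L\), let \(J_j\) be the set of features with \(\rho_h\ge2\rho_0\) and \(2^{-j-1}<\rho_h\le2^{-j}\). These features satisfy \(\tau_h^2\ge\theta2^{j/\kappa}/64\) and \(q_h(1-q_h)\ge2^{-j}/16\). Apply Theorem 2(i) to the indicators of the good members of \(J_j\), with \(M=1\) and \(p=2^{-j}\). Averaging over the conditioning gives

\[
\sum_{h\in J_j}R_h\ge\frac{\theta2^{j/\kappa}}{64}\Big(\frac{|J_j|2^{-j}}{32}-Cn2^{-j/\kappa}\Big)\ge c\theta\sum_{h\in J_j}\rho_h^\alpha-C\theta n .
\]

The remaining features of positive rate form the set \(J=\{h:\rho_0\le\rho_h<2\rho_0\}\). Comparison with rate zero shows that \(\operatorname{Var}X_h\ge\theta\rho_0^\alpha\) for \(h\in J\). Apply Theorem 2(ii) to the standardized features and use (3):

\[
\sum_{h\in J}R_h\ge\theta\rho_0^\alpha\sum_{h\in J}\frac{R_h}{\operatorname{Var}X_h}\ge\theta\rho_0^\alpha\Big(|J|-\binom{n+\kappa}{\kappa}\Big)\ge\frac\theta2\sum_{h\in J}\rho_h^\alpha-C\theta n .
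\]

Adding these \(L+1\) inequalities proves (5). ∎

## 6 Applications

We now compute the capacity in two standard models and then turn to overcomplete dictionaries.

### 6.1 Equally Frequent Features

**Theorem 5.** *Let the \(X_h\) be independent copies of \(B\xi\). Here \(B\) is Bernoulli with mean \(p\), and ξ is independent of \(B\), symmetric and not identically zero, with \(\mathbb E|\xi|^{2\kappa+1}<\infty\). For \(n\ge\kappa\),*

\[
\mathcal V-D_{PA}(n)=\Theta\big(\min\{pH,\ pn^\kappa,\ np^{1/\kappa}\}\big),
\]

*with constants depending only on κ and the law of ξ. The network (2) with sigmoid neurons attains this order.*

**Proof.** The upper bound \(O(pH)\) is the total variance, and \(O(pn^\kappa)\) is Theorem 2(ii). For the third bound, split \(X_h=\sum_{i\ge0}Z_{h,i}\). The part \(Z_{h,0}\) keeps magnitudes at most 1, and for \(i\ge1\) the part \(Z_{h,i}\) keeps magnitudes in \((2^{i-1},2^i]\). Each part is centered and is nonzero with probability \(O(p2^{-i(2\kappa+1)})\). Theorem 2(i) gives

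\[
\sum_h\|\Pi Z_{h,i}\|_2^2=O(np^{1/\kappa}2^{-i/\kappa}).
\]

The square roots are summable in \(i\), so the triangle inequality gives \(\sum_h\|\Pi X_h\|_2^2=O(np^{1/\kappa})\).

For the construction, let \(q=\lfloor\min\{H^{1/\kappa},n/\kappa,p^{-1/\kappa}\}\rfloor\). Form \(\lfloor\min\{H/q^\kappa,n/(\kappa q)\}\rfloor\) disjoint heads of features, each indexed by \(\{1,\dots,q\}^\kappa\). The heads cover \(\Omega(\min\{H,n^\kappa,np^{-\alpha}\})\) features.

Fix \(t>0\) with \(\Pr[\xi>t]>0\). Each head has \(\kappa q\) threshold neurons, where neuron \((i,a)\) tests whether \(\sum_{h:h_i=a}X_h>t\). Let \(v_h\) be the product of the neurons \((i,h_i)\) over \(i=1,\dots,\kappa\).

If \(v_h=1\), then each coordinate of \(h\) is shared with some active feature. Partition the coordinates according to the feature that witnesses this. For a partition with \(r\) blocks, suitable distinct witnesses exist with probability at most \((pq^\kappa)^rq^{-\kappa}\le p\). Hence \(\mathbb Ev_h^2\le\kappa^\kappa p\).

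Given the other features, \(v_h\) is nondecreasing in the centered variable \(X_h\), so the conditional mean of \(X_hv_h\) is nonnegative. With probability \((1-p)^{q^\kappa-1}\ge1/e\) the rest of the head is inactive, and then \(v_h=\mathbf 1\{X_h>t\}\). Thus \(\mathbb E[X_hv_h]=\Omega(p)\).

The best multiple of \(v_h\) therefore explains variance \((\mathbb E[X_hv_h])^2/\mathbb Ev_h^2=\Omega(p)\) for each covered feature. Thresholds are bounded pointwise limits of sigmoids, which completes the proof. ∎

The model of [6] is \(x\mapsto(W^\top Wx)^{\odot\kappa}\) with κ odd, which is a PA with \(z=Wx\). For large \(n\), for \(H>n^\kappa\), and for symmetric ξ with all moments finite, [6, Theorem 2.1] shows that some \(W\) explains variance \(\Omega(\min\{pn^\kappa,np^{1/\kappa}\})\). Theorem 5 shows that this is the true order, without any log-concavity assumption.

If \(k=pH\ge1\) features are active on average, explaining a constant fraction of the variance takes on the order of \(k^\alpha H^{1/\kappa}\) neurons. In this model, the \(\sqrt H\) neurons used in [1] at \(\kappa=2\) suffice exactly when \(k\) is bounded.

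### 6.2 Scaling Laws

**Theorem 6.** *Fix \(\beta,\eta\ge0\) with \(\beta+\eta>1\). Let \(X_h\) equal \(\pm h^{-\eta/2}\) with probability \(h^{-\beta}/2\) each, and zero otherwise. If \(H\ge n^{\kappa+1}\), then as \(n\to\infty\),*

\[
D_{PA}(n)=n^{-\gamma+o(1)},\qquad\gamma=\frac{\beta+\eta-1}{1-\alpha\min\{\beta,1\}} .
\]

**Proof.** Constants in this proof may also depend on β and η. Put \(\beta'=\min\{\beta,1\}\) and \(M=m^{1/(1-\alpha\beta')}\le m^\kappa\). Giving rate \(h^{-\beta'}\) to each feature \(h\le cM\) is feasible and reproduces those features exactly. So \(D_{SA}(m)=O(M^{1-\beta-\eta})=O(m^{-\gamma})\).

For the reverse bound, consider the features with \(KM<h\le2KM\), where \(K\) is a large constant and \(2KM\le H\). The number of them with \(\rho_h\ge h^{-\beta}/4\) is at most \(m^\kappa=M\) if \(\beta>1\). If \(\beta\le1\), the budget limits this number to \(4(2K)^{\alpha\beta}M\). In both cases at least \(M\) of these features have a smaller rate.

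Such a feature takes each of its two nonzero values while its neuron is silent with probability at least \(h^{-\beta}/4\). Its error is then at least \(h^{-\beta-\eta}/2\), whatever the bias. Hence \(D_{SA}(m)=\Theta(m^{-\gamma})\).

Now apply Theorem 3 with \(\delta=n^{-\gamma}\) and Theorem 4 with \(\varepsilon=1\). Both use \(m=n^{1+o(1)}\), so \(2KM\le H\) for large \(n\), and \(\mathcal V\) is bounded. ∎

Linear decoders have exponent \(\beta+\eta-1\). The dimension count of [5] leaves room for degree κ to multiply this exponent by κ. Theorem 6 shows that the full gain occurs exactly when \(\beta\ge1\).

### 6.3 Exact Reconstruction with Overcomplete Dictionaries

When \(H>d\), the features are no longer linear functions of the data. A decoder might therefore produce \(As\) more cheaply than it can produce \(s\). We show that for a generic dictionary the only saving, up to a constant, is the trivial one of using \(d\) neurons. The hypothesis below holds almost surely whenever the entries of \(A\) have a joint density.

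**Theorem 7.** *Let the entries of \(A\in\mathbb R^{d\times H}\) be algebraically independent over \(\mathbb Q\), and let \(1\le k\le H\). The least \(n\) for which the image of a polynomial map \(P:\mathbb R^n\to\mathbb R^d\) of degree at most κ contains \(As\) for every \(k\)-sparse \(s\) is*

\[
\Theta\big(\min\{d,\ k^{\alpha}H^{1/\kappa}\}\big).
\]

*Moreover, for any such degree and any \(n<d\), the image of \(P\) contains \(A\mathbf 1_S\) for at most \(\big(\frac d{d-n}\big)^k\binom{n+\kappa k}{n}\) sets \(S\) of size \(k\).*

**Proof.** We start with the second statement. Let \(\mathcal S\) be the family of these sets, and choose \(z_S\) with \(P(z_S)=A\mathbf 1_S\) for each \(S\in\mathcal S\). We will differentiate this identity with respect to the dictionary.

Let \(\mathbb F\subset\mathbb R\) be the field generated by the entries of \(A\), the coefficients of \(P\) and the coordinates of the \(z_S\). Extend the entries of \(A\) to a transcendence basis of \(\mathbb F\). In characteristic zero, derivations extend to algebraic extensions. So for each entry \(A_{ih}\) there is a derivation \(\partial_{ih}\) of \(\mathbb F\) that sends this entry to 1 and the other entries to 0.

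Let \(P^{ih}\) be the map obtained by applying \(\partial_{ih}\) to the coefficients of \(P\). It has degree at most κ and does not depend on \(S\). Let \(J_S\) be the Jacobian of \(P\) at \(z_S\), and let \(\mathbf e_i\) be the \(i\)th coordinate vector. The Leibniz rule gives

\[
P^{ih}(z_S)+J_S\,\partial_{ih}z_S=\mathbf 1\{h\in S\}\,\mathbf e_i .
\]

Choose a subspace \(N_S\subseteq\mathbb R^d\) of dimension \(d-n\) orthogonal to the columns of \(J_S\). Then

\[
\langle y,P^{ih}(z_S)\rangle=\mathbf 1\{h\in S\}\,y_i\qquad\text{for all }y\in N_S.\tag{8}
\]

Consider the real polynomials \(F(z,y)\) that have degree at most \(\kappa k\) in \(z\) and are homogeneous of degree \(k\) in \(y\). Send each \(F\) to its tuple of restrictions \(F(z_S,\cdot)|_{N_S}\), for \(S\in\mathcal S\). We claim that this linear map is onto the direct sum of the spaces of degree-\(k\) forms on the \(N_S\).

Take \(S=\{h_1,\dots,h_k\}\in\mathcal S\) and any indices \(i_1,\dots,i_k\). By (8), the polynomial \(\prod_{l=1}^k\langle y,P^{i_lh_l}(z)\rangle\) restricts to \(y_{i_1}\cdots y_{i_k}\) at \(S\). It restricts to zero at every other member of \(\mathcal S\), since that member misses some \(h_l\). This proves the claim. Comparing dimensions,

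\[
|\mathcal S|\binom{d-n+k-1}{k}\le\binom{n+\kappa k}{n}\binom{d+k-1}{k}.
\]

The second statement follows because \(\prod_{l=0}^{k-1}\frac{d+l}{d-n+l}\le\big(\frac d{d-n}\big)^k\).

For the first statement, the upper bound comes from the identity map and from Lemma 1. For the lower bound we may assume \(n\le d/2\). The image contains a subspace of dimension \(\min\{k,d\}\), so \(n\ge k\). The second statement gives

\[
(H/k)^k\le\binom Hk\le2^k\Big(\frac{e(n+\kappa k)}{\kappa k}\Big)^{\kappa k}.
\]

Hence \((1+\kappa)n\ge n+\kappa k\ge(\kappa k/e)\big(H/(2k)\big)^{1/\kappa}\). ∎

### 6.4 Approximate Reconstruction with Overcomplete Dictionaries

For approximate reconstruction we restrict the encoder to a class that includes (2) with weights of finite precision. The decoder remains unrestricted. Below, \(D_{PA}(n)\) still refers to the features \(X\), so Theorems 4–6 apply to it.

**Theorem 8.** *Let \(A\) have independent \(N(0,1/d)\) entries, and let \(x=AX\) with \(\operatorname{Var}X_h\le\sigma^2\). Let \(n\le d\) and \(0<\varepsilon,\delta\le1\). Fix a finite family \(\mathcal E\) of encoders \(z=G(Vx)\), with \(V\in\mathbb R^{n\times d}\) and \(G:\mathbb R^n\to\mathbb R^n\) measurable. With probability at least \(1-\delta\) over \(A\), the variance of \(x\) explained by any encoder in \(\mathcal E\) and any decoder of degree at most κ is at most*

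\[
(1+\varepsilon)\Big(\frac nd\,\mathcal V+\mathcal V-D_{PA}(n)\Big)+\frac{4\sigma^2\log(|\mathcal E|/\delta)}{\varepsilon d}.
\]

**Proof.** Fix an encoder, and write \(A_i\) for the \(i\)th row of \(A\). By rotation invariance, we may assume that \(z\) depends on \(A\) only through \(A_1,\dots,A_n\). Put \(\Sigma=\operatorname{Cov}X\) and \(\Gamma=\operatorname{Cov}(\Pi X)\). The matrix Γ depends only on those rows. It satisfies \(0\preceq\Gamma\preceq\Sigma\preceq\sigma^2I\) and \(\operatorname{tr}\Gamma\le\mathcal V-D_{PA}(n)\).

The best decoder outputs \(A\,\Pi X\), and it explains variance

\[
\operatorname{tr}(A\Gamma A^\top)\le\sum_{i\le n}A_i\Sigma A_i^\top+\sum_{i>n}A_i\Gamma A_i^\top .
\]

Let \(t=\varepsilon d/(4\sigma^2)\). For any fixed matrix \(0\preceq M\preceq\sigma^2I\),

\[
\mathbb E\exp(tA_iMA_i^\top)=\det(I-2tM/d)^{-1/2}\le\exp\big((1+\varepsilon)\,t\operatorname{tr}M/d\big).
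\]

Apply this first to the rows \(i>n\), conditionally on the others, and then to the rows \(i\le n\). Markov's inequality and a union bound over \(\mathcal E\) finish the proof. ∎

The total variance of \(x\) has mean \(\mathcal V\) over \(A\). For the network (2) with \(B\)-bit encoder weights, \(\log|\mathcal E|\le Bn(d+1)\). With the features of Theorem 5, explaining a constant fraction of \(\mathcal V\) thus requires \(n=\Omega(\min\{d,\ k^\alpha H^{1/\kappa},\ H/B\})\), where \(k=pH\).

## 7 Conclusion

For independent features, a product autoencoder is equivalent to a sparse autoencoder in which a feature that fires at rate ρ costs \(\rho^{1-1/\kappa}\) neurons. This gives a precise form to the heuristic of [1] and identifies the sparsity penalty that the products impose.

The results concern the best attainable reconstruction and do not analyze training. They do not cover architectures such as [2] that apply a further nonlinearity after the products. We have not determined the best logarithmic factors in Theorems 3 and 4, or whether a bound like Theorem 8 holds for all encoders.
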